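# Quantum Interior Point Methods for Second-Order Cone Optimization Governed by the Mean Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a quantum interior point method for second-order cone optimization in which the condition number $\kappa$ of the Newton systems is replaced by their *mean* condition number $\bar\kappa$, the average of $\sigma_{\max}/\sigma_j$ over all singular values. Given QRAM, a well-centered feasible starting point and a nullspace basis, it solves a problem with $n$ cones and $K$ variables in time $\tilde{\mathcal O}(\sqrt n\,(K\theta\bar\kappa+K^2))$. Here $\theta$ is the block-encoding factor and $\kappa/K\le\bar\kappa\le\kappa$. The main tool is a multilevel form of tomography for linear systems. At constant accuracy, its number of black-box queries is optimal up to polylogarithmic factors for every prescribed spectrum.

We also treat an arbitrary constraint matrix whose right-hand side and objective carry Gaussian noise of standard deviation $\rho$. Given a bound on the norm of a primal-dual optimal solution, an infeasible variant solves the perturbed problem to high accuracy, with constant probability, in time that involves no condition number. The time is $\tilde{\mathcal O}(\sqrt n\,K/\rho)$ if $\rho\le1$, the norm bound is $\mathcal O(\sqrt K)$, and the matrix has bounded entries and $\mathcal O(1)$ nonzeros in each row and column.

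## 1 Introduction

A Second-Order Cone Optimization Problem (SOCOP) asks for the minimum of a linear function over those points of an affine space that lie in a product of Lorentz cones
$$\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{k-1}:x_0\ge\|\bar x\|\}.$$
We write $n$ for the number of cones, $K$ for the number of variables and $m\le K$ for the number of equations. Linear optimization is the case $n=K$.

Interior point methods solve such problems in $\mathcal O(\sqrt n\log(1/\epsilon))$ Newton steps [20]. A Quantum Interior Point Method (QIPM) prepares each Newton direction as a quantum state and reads it out by tomography. One preparation has cost proportional to the condition number $\kappa$, and tomography repeats it about $K$ times. Every coordinate of the direction is thus charged for the smallest singular value of the Newton matrix.

We show that each singular value needs to be paid for only once. For a nonsingular $d\times d$ matrix $M$, define
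$$\bar\kappa(M)=\frac1d\sum_{j=1}^d\frac{\sigma_{\max}(M)}{\sigma_j(M)}.$$
Then $\kappa(M)/d\le\bar\kappa(M)\le\kappa(M)$. For example, the singular values $1/d,2/d,\dots,1$ give $\kappa=d$ but $\bar\kappa\le1+\ln d$.

### 1.1 Literature Review

Kerenidis, Prakash and Szilágyi [18] proposed the first QIPM for SOCOPs. Augustino, Terlaky and Zuluaga [5] kept the iterates exactly feasible by writing the Newton system in a nullspace basis. They state the running time
$$\tilde{\mathcal O}(\sqrt n\,K\theta\kappa),\tag{1}$$
where $\theta\le\sqrt K$ is the normalization factor of the block encoding. This bound excludes a one-time factorization, and it absorbs $K^2$ classical operations per iteration through the convention $\kappa=\Omega(K)$. The authors ask whether the dependence on $\kappa$ can be made polylogarithmic.

The recent successor [4] of that report uses the linear solver of Harkness et al. [17], which costs $\tilde{\mathcal O}(d\theta\kappa^2)$ on a system of order $d$. With an outer refinement scheme, it reports the overall bound
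$$\tilde{\mathcal O}\big(\sqrt n\,(K\kappa_A^2+K^2)\big),\tag{2}$$
where $\kappa_A$ is the condition number of the constraint matrix.

Other quantum methods avoid $\kappa$ at a different price. The multiplicative weights method of [14] is polynomial in the inverse precision, and the QIPM of Apers and Gribling [3] is designed for linear programs with $m\ll K$. Classical bounds based on fast matrix multiplication, such as [11], are at least quadratic in $K$.

For linear systems, the worst-case query complexity of preparing the solution *state* has been determined [8]. Dalzell, Li and Su [12] replace $\kappa$ in that task by an instance-dependent effective condition number. Our saving is different: it lowers the total cost of the many preparations needed for a classical output. The classical averaged condition number of [22] also differs from $\bar\kappa$. It averages $\sigma_j^2/\sigma_{\min}^2$, so it does not discount a few small singular values.

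### 1.2 Contributions

All our algorithms assume QRAM. We prove four results.

1. **Linear systems (Theorem 1).** A classical high-precision solution of a system of order $d$ can be computed with $\tilde{\mathcal O}(d\theta\bar\kappa)$ calls to a block encoding and polylogarithmically many classical matrix-vector products.

2. **Optimality (Theorem 2).** At constant accuracy and with black-box access, this number of calls is optimal up to polylogarithmic factors for every list of singular values.

3. **A feasible QIPM (Theorem 3).** In the setting of [5], a strictly feasible $\epsilon$-optimal primal-dual pair can be found in time
$$\tilde{\mathcal O}\big(\sqrt n\,(K\theta\bar\kappa+K^2)\big).$$
Here $\bar\kappa$ refers to matrices that agree on the central path, up to a scalar, with those of [5] for the Nesterov–Todd direction. The quantum term is never worse than (1), and it is smaller by a factor of up to $K$.

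4. **A smoothed bound without condition numbers (Theorem 4).** Let the constraint matrix $A$ be arbitrary and block-encoded with normalization $\alpha$. Perturb the entries of $b$ and $c$ by independent Gaussians of standard deviation $\rho$. With constant probability, if the perturbed problem has a primal-dual optimal solution of norm at most a given $R$, we reduce its gap and infeasibilities below $\epsilon$ in time
$$\tilde{\mathcal O}\Big(\sqrt n\,\big(\operatorname{nnz}(A)+K+\alpha\sqrt K\,R/\rho\big)\Big).$$
No starting point or factorization is needed.

For the sparse problems of Corollary 1, the last bound is $\tilde{\mathcal O}(\sqrt nK/\rho)$. When $1/\rho$ is polylogarithmic, this is smaller than (2) by a factor of at least $K$, up to logarithms. It is nearly linear for polylogarithmically many cones, and $\tilde{\mathcal O}(K^{3/2})$ for linear optimization.

Theorem 4 answers the question of [5] in a smoothed sense only. We do not prove a worst-case bound that is polylogarithmic in $\kappa$. Nor do we claim that Theorem 3 always improves on (2), since $\bar\kappa$ and $\kappa_A$ are different parameters. Theorem 1 does lower the cost of each linear system in [4] from $\tilde{\mathcal O}(d\theta\kappa^2)$ to $\tilde{\mathcal O}(d\theta\bar\kappa)$.

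The solver splits the solution into two parts. A Tikhonov-regularized solution is cheap to prepare. The remainder lies mostly along the small singular directions, so few numbers describe it. We measure those numbers with the current circuit and use them to build a circuit for nearly the same vector at half the cost. Repeating this gives a circuit of polylogarithmic cost, and only that circuit undergoes full tomography.

The coarse-to-fine order recalls multigrid [7]. Sketching at the effective dimension comes from regularized regression [6], and Lemma 1 is a variant of the block preconditioning of Low and Su [19]. For the smoothed bound we use the change of variables behind the bounded-variation estimates for monotone maps of Alberti and Ambrosio [1]. The smoothed analysis of condition numbers in [13] perturbs the constraint matrix as well.

Section 2 collects the quantum and probabilistic tools, and Section 3 sets up the Newton systems. Section 4 contains the solver, the lower bound and the estimates for monotone maps. Section 5 analyzes the two QIPMs, and Section 6 concludes.

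## 2 Preliminaries

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the spectral, Frobenius and trace norms. Thus $d\,\bar\kappa(M)=\|M\|\|M^{-1}\|_1$.

Time counts elementary gates, QRAM reads and writes, and classical arithmetic operations, which we take to be exact. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in the dimension, the displayed parameters, and the inverses of the accuracy and the failure probability.

### 2.1 Block-encoded matrices

An *encoding* of a matrix $X$ with *normalization* $\alpha$ is a circuit whose top-left block is $X/\alpha$. Vectors are treated as one-column matrices. A call to an encoding may be controlled or inverted. We use three standard facts.

**(B1)** Encodings can be transposed, restricted to blocks, assembled into block matrices, multiplied and linearly combined. Normalizations multiply under products and add under sums, and they can always be increased [16].

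**(B2)** A matrix $X$ can be stored in QRAM in time nearly linear in $\operatorname{nnz}(X)$ and its dimensions. It then has an encoding of cost $\tilde{\mathcal O}(1)$ with normalization $\|X\|_F$. If each row and column has at most $k$ nonzeros, the normalization $k\max|X_{ij}|$ is also available [16, Lemmas 48 and 50].

**(B3)** Let $Y$ be encoded with normalization $\mathcal O(1)$, and let $\|Y^{-1}\|\le B$ for a known $B\ge1$. Then $Y^{-1}$ has an encoding with normalization $\tilde{\mathcal O}(B)$ that uses $\tilde{\mathcal O}(B)$ calls and other operations. This is the Chebyshev expansion of Childs, Kothari and Somma [10], applied to the symmetric dilation of $Y$. Its coefficients are explicit binomial tails, so no phase angles have to be computed.

These constructions are approximate, with cost polylogarithmic in the inverse error. We use them only through the samples in Lemma 2, whose law is Lipschitz in the encoded vector. An error inverse-polynomial in the number of samples and in the inverse failure probability is therefore negligible, and we treat encodings as exact.

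**Lemma 1.** *Let $H$ be real and skew-symmetric, and let $H$ and $X$ be encoded with normalization $1$. Let $0<\tau\le1\le\Lambda$, and suppose that $\|(\tau I+H)^{-1}X\|\le\Lambda$. Then $(\tau I+H)^{-1}X$ has an encoding with normalization $\tilde{\mathcal O}(\Lambda)$ that uses $\tilde{\mathcal O}(1/\tau)$ calls and other operations.*

*Proof.* Consider
$$Y=\begin{pmatrix}\tau I+H&-X/\Lambda\\0&\tau I\end{pmatrix},\qquad \tau Y^{-1}=\begin{pmatrix}\tau(\tau I+H)^{-1}&(\tau I+H)^{-1}X/\Lambda\\0&I\end{pmatrix}.$$
By (B1), $Y$ has an encoding with normalization $\mathcal O(1)$. Skew-symmetry gives $\|\tau(\tau I+H)^{-1}\|\le1$, so $\|Y^{-1}\|\le2/\tau$. Apply (B3) and take the upper right block. ∎

### 2.2 Tomography

We need tomography only at inverse polylogarithmic accuracy, so a Hadamard test suffices.

**Lemma 2.** *Let $r$ be a power of two, and let $v\in\mathbb R^r$ be encoded with normalization $\alpha$. Then $Q$ calls yield $\hat v\in\mathbb R^r$ with $\mathbb E\|\hat v-v\|^2\le\alpha^2r/Q$.*

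*Proof.* Put a control qubit in the state $|+\rangle$. In one branch run the encoding. In the other, prepare the uniform superposition over the $r$ coordinates, with all ancillas zero. Apply a Hadamard gate to the control and measure all qubits.

The outcome with sign $\pm$, zero ancillas and coordinate $j$ has probability $\frac14(v_j/\alpha\pm r^{-1/2})^2$. On this outcome record $\pm\alpha\sqrt r\,e_j$, and on all others record $0$. The recorded vector has mean $v$ and squared norm at most $\alpha^2r$. Average $Q$ independent copies. ∎

### 2.3 A sparse sketch

We use a balanced form of CountSketch [9]. Let $r\le d$ be powers of two, and index the coordinates of $\mathbb R^d$ by $j=(a,i)\in\mathbb Z_r\times[d/r]$. Draw independent uniform signs $\varepsilon_j$ and shifts $\pi_i\in\mathbb Z_r$. Set $\chi(j)=a+\pi_i$, and define $S\in\mathbb R^{r\times d}$ by $Se_j=\varepsilon_je_{\chi(j)}$.

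Storing the signs and shifts takes time $\tilde{\mathcal O}(d)$. The map $|a,i\rangle\mapsto\varepsilon_{(a,i)}|a+\pi_i,i\rangle$, followed by Hadamard gates on the second register, then encodes $S$ with normalization $\sqrt{d/r}$ and cost $\tilde{\mathcal O}(1)$. If $r=d$, then $S^\top S=I$.

**Lemma 3.** *Let $F\in\mathbb R^{d\times d}$ and $w\in\mathbb R^d$ be fixed, with $d\ge2$, and let $0<p\le1/4$.*

*(a) $\mathbb E\|F^\top(S^\top S-I)w\|^2\le2\|F\|_F^2\|w\|^2/r$.*

*(b) If $\|F\|\le1$ and $\|F\|_F^2\le r$, then $\|SF\|\le2\ln(2d/p)$ with probability at least $1-2p$.*

*Proof.* (a) Two distinct coordinates collide under $\chi$ with probability at most $1/r$. Hence, for any vector $g$,
$$\mathbb E\big(g^\top(S^\top S-I)w\big)^2\le\frac1r\sum_{j<j'}(g_jw_{j'}+g_{j'}w_j)^2\le\frac2r\|g\|^2\|w\|^2.$$
Sum this over the columns $g$ of $F$.

(b) Let $F_j$ be row $j$ of $F$, and put $\ell=\ln(2d/p)\ge2$. For fixed $a$, the mass $X_a=\sum_{\chi(j)=a}\|F_j\|^2$ is a sum of independent variables in $[0,1]$, one for each shift. Its mean is $\|F\|_F^2/r\le1$, so $\mathbb Ee^{X_a}\le e^{e-1}$. By Markov's inequality and a union bound, $\max_aX_a\le2\ell$ with probability at least $1-p$.

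Fix such shifts and write $SF=\sum_j\varepsilon_jB_j$, where $B_j=e_{\chi(j)}F_j$. Then
$$V:=\max\Big\{\Big\|\sum_jB_jB_j^\top\Big\|,\Big\|\sum_jB_j^\top B_j\Big\|\Big\}=\max\{\max_aX_a,\|F\|^2\}\le2\ell.$$
The bound for matrix Rademacher series [23] states that $\Pr[\|SF\|\ge\Lambda]\le(d+r)e^{-\Lambda^2/(2V)}$. At $\Lambda=2\ell$ this is at most $p$. ∎

## 3 The Classical Interior Point Framework for SOCOPs

### 3.1 The primal and dual problems

Let $\mathcal K\subset\mathbb R^K$ be the product of the $n$ cones, and let $A\in\mathbb R^{m\times K}$. We consider the pair
$$\min\{c^\top x:Ax=b,\ x\in\mathcal K\},\qquad\max\{b^\top y:A^\top y+s=c,\ s\in\mathcal K\}.$$
An *optimal solution* is a feasible triple $(x,y,s)$ with $x^\top s=0$. The vector $e$ has the entries $(1,0,\dots,0)$ in every block.

### 3.2 The barrier and inexact Newton steps

Let $\varphi$ be self-concordant with positive definite Hessian $\mathcal H(u)$. Write $\|v\|_u=\|\mathcal H(u)^{1/2}v\|$ and $\|v\|_u^*=\|\mathcal H(u)^{-1/2}v\|$. With $a=\|u'-u\|_u$, the following facts are standard [21, Section 4.1].

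**(S1)** If $a<1$, then $u'$ is in the domain and $(1-a)^2\mathcal H(u)\preceq\mathcal H(u')\preceq(1-a)^{-2}\mathcal H(u)$.

**(S2)** If $a<1$, then $\|\nabla\varphi(u')-\nabla\varphi(u)-\mathcal H(u)(u'-u)\|_u^*\le a^2/(1-a)$.

**(S3)** For every $u'$ in the domain, $(\nabla\varphi(u')-\nabla\varphi(u))^\top(u'-u)\ge a^2/(1+a)$.

We use the barrier $f(x)=-\sum_i\ln(x_{i0}^2-\|\bar x_i\|^2)$, whose parameter is $\nu=2n$. It satisfies $x^\top\nabla f(x)=-\nu$ and $\|\nabla f(x)\|_x^*=\|x\|_x=\sqrt\nu$. By the Dikin ellipsoid property of the dual cone, for $t>0$,
$$\|ts+\nabla f(x)\|_x^*<1\quad\Longrightarrow\quad s\in\operatorname{int}\mathcal K\ \text{ and }\ x^\top s\le2\nu/t.\tag{3}$$

Put $\lambda_\pm=x_{i0}\pm\|\bar x_i\|$. Block $i$ of $\nabla^2f(x)$ has the eigenvalues $2/\lambda_\pm^2$ along $(1,\pm\bar x_i/\|\bar x_i\|)$, and the eigenvalue $2/(\lambda_+\lambda_-)$ on their orthogonal complement. Hence any function of $\nabla^2f(x)$ can be applied to a vector in $\mathcal O(K)$ operations. The same formulas give $\|\nabla^2f(x)\|\le\|\nabla f(x)\|^2$.

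Both of our methods rest on the following standard short-step argument. Put
$$\delta(u,w,t)=\|tw+\nabla\varphi(u)\|_u^*,\qquad\beta=\frac1{50\sqrt\nu}.$$

**Lemma 4.** *(a) If $\delta(u,w,t)\le1/10$ and $\|\nabla\varphi(u)\|_u^*\le4\sqrt\nu$, then $\delta(u,w,(1+\beta)t)\le1/5$.*

*(b) Suppose that $\delta(u,w,t)\le1/5$, that $\Delta u^\top\Delta w=0$, and that the residual*
$$\zeta=\mathcal H(u)\Delta u+t\Delta w+tw+\nabla\varphi(u)$$
*satisfies $\|\zeta\|_u^*\le1/100$. Then $u+\Delta u$ is in the domain and $\delta(u+\Delta u,w+\Delta w,t)\le1/10$.*

*(c) If $\delta(u,w,t)\le1/5$, $\delta(u',w',t)=0$ and $(u-u')^\top(w-w')=0$, then $\|u-u'\|_u\le1/4$.*

*Proof.* (a) We have $(1+\beta)tw+\nabla\varphi=(1+\beta)(tw+\nabla\varphi)-\beta\nabla\varphi$. The dual norm of this vector is at most $0.102+0.08$.

(b) Let $a=\|\Delta u\|_u$. Orthogonality gives $a^2=\Delta u^\top(\zeta-tw-\nabla\varphi(u))$, so $a\le0.21$. The new value of $tw+\nabla\varphi$ is $\zeta$ plus the remainder in (S2). By (S1) and (S2), the new proximity is at most $(0.01+a^2/(1-a))/(1-a)<0.1$.

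(c) With $a=\|u-u'\|_u$, (S3) gives $a^2/(1+a)\le(tw+\nabla\varphi(u))^\top(u-u')\le a/5$. ∎

### 3.3 The nullspace Newton system

Here $A$ has full row rank, and the columns of $Q_2$ form an orthonormal basis of its nullspace. Take $\varphi=f$, $u=x$ and $w=s$. As in [5], set $\Delta x=Q_2\Delta z$ and $\Delta s=-A^\top\Delta y$, so that any step preserves the linear constraints. With $\mathcal H=\nabla^2f(x)$, the Newton system is
$$\begin{bmatrix}\mathcal H^{1/2}Q_2&-t\,\mathcal H^{-1/2}A^\top\end{bmatrix}\begin{bmatrix}\Delta z\\\Delta y\end{bmatrix}=-\mathcal H^{-1/2}\big(ts+\nabla f(x)\big).\tag{4}$$

In the notation of [5], $\mathcal H=2T_x^{-2}$. For $\mu=x^\top s/n$, the inequality $\delta(x,s,2/\mu)\le\gamma$ defines the neighborhood $\mathcal N_2(\gamma)$ used there. On the central path, the matrix in (4) is a scalar multiple of the matrix in [5, (33)] for the Nesterov–Todd scaling.

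The two column blocks in (4) are mutually orthogonal. The squared singular values are therefore the eigenvalues of $Q_2^\top\mathcal HQ_2$ and of $t^2A\mathcal H^{-1}A^\top$. By Lemma 4(c) and (S1), they are within constant factors of their values on the central path whenever $\delta\le1/5$.

### 3.4 A regularized Newton system

To preserve sparsity and avoid the need for a starting point, we use primal-dual regularization, in the spirit of [15]. No rank or interior point assumption is made. We are given a number $R>0$, and the only condition is the following.

**(R)** There is an optimal solution with $\|(x^*,y^*)\|\le R$.

Put $N=K+m$, $u=(x,y)$, $q=(-c,b)$ and $\lambda=\nu/R^2$, and define
$$\Sigma=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\qquad w(u)=\Sigma u-q=(c-A^\top y,\ Ax-b),\qquad\varphi(u)=f(x)+\frac\lambda2\|u\|^2.$$
Let $\Psi_t(u)=t\,w(u)+\nabla\varphi(u)$. Since $\Sigma$ is skew-symmetric, the orthogonality hypotheses of Lemma 4 always hold.

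**Lemma 5.** *(a) For every $t>0$ and $q\in\mathbb R^N$, the map $\Psi_t$ has a unique zero $u_t(q)$. The map $q\mapsto u_t(q)$ is smooth and monotone, with Jacobian $(\mathcal H(u_t)/t+\Sigma)^{-1}$.*

*(b) Under (R), $\|u_t\|\le2R$.*

*(c) Under (R), if $\|\Psi_t(u)\|_u^*\le1/5$, then $\|u-u_t\|_u\le1/4$, $\sqrt\lambda\|u\|\le2\sqrt\nu+1/4$ and $\|\nabla\varphi(u)\|_u^*\le4\sqrt\nu$.*

*Proof.* (a) The equation $\Psi_t=0$ says that $y=t(b-Ax)/\lambda$ and that $x$ minimizes the strongly convex barrier function
$$t\,c^\top x+f(x)+\frac\lambda2\|x\|^2+\frac{t^2}{2\lambda}\|Ax-b\|^2.$$
Thus the monotone map $u\mapsto\Sigma u+\nabla\varphi(u)/t$ is a bijection onto $\mathbb R^N$. Its Jacobian has a positive definite symmetric part, so its inverse $u_t$ has the stated properties.

(b) Skew-symmetry gives $w(u)^\top(u-u^*)=w(u^*)^\top(u-u^*)=x^\top s^*\ge0$. Also $\nabla f(x)^\top(x-x^*)\ge-\nu$, because $-\nabla f(x)\in\mathcal K$. Pairing $\Psi_t(u_t)=0$ with $u_t-u^*$ yields $\lambda(\|u_t\|^2-R\|u_t\|)\le\nu=\lambda R^2$, which implies the claim.

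(c) The first bound is Lemma 4(c). The second follows from (b) and $\mathcal H\succeq\lambda I$. The third follows from $\|\nabla\varphi(u)\|_u^*\le\sqrt\nu+\sqrt\lambda\|u\|$. ∎

Let $A$ be encoded with normalization $\alpha\ge\|A\|$. The Newton equation is $(\mathcal H+t\Sigma)\Delta u=-\Psi_t(u)$. We multiply it by $(\mathcal H+\alpha tI)^{-1}$ and obtain
$$\big(I-C+C\Sigma/\alpha\big)\Delta u=-(\mathcal H+\alpha tI)^{-1}\Psi_t(u),\qquad C=\alpha t(\mathcal H+\alpha tI)^{-1}.\tag{5}$$

## 4 Technical Results

### 4.1 Multilevel tomography

Let $H\in\mathbb R^{d\times d}$ be skew-symmetric, nonsingular and encoded with normalization $1$. Let $d$ and $T\ge\|H^{-1}\|_1$ be powers of two; note that $T\ge d$. We are given a classical vector $h=Hz$ with $\|z\|\le1$, and we want to estimate $z$ with failure probability at most $p\in(0,1)$. Set
$$L=\log_2(4T),\qquad\eta=\frac1{16L},\qquad p'=\frac p{5L},\qquad\Lambda=2\ln(2d/p').$$
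For $\ell=0,\dots,L$, define
$$\tau_\ell=2^{\ell-L},\qquad F_\ell=\tau_\ell(\tau_\ell I+H)^{-1},\qquad P_\ell=F_\ell^\top F_\ell=\tau_\ell^2(\tau_\ell^2I-H^2)^{-1}.$$
Then $\|F_\ell\|\le1$, and
$$\|F_\ell\|_F^2=\sum_j\frac{\tau_\ell^2}{\tau_\ell^2+\sigma_j(H)^2}\le\sum_j\frac{\tau_\ell}{2\sigma_j(H)}\le\frac{\tau_\ell T}2.\tag{6}$$
The Tikhonov solution at level $\ell$ can be written in terms of $h$ alone:
$$z_\ell:=(I-P_\ell)z=\tfrac12\big[(\tau_\ell I+H)^{-1}-(\tau_\ell I-H)^{-1}\big]h.\tag{7}$$
Let $r_\ell$ be the smaller of $d$ and the least power of two that is at least $4\tau_\ell T/(\eta^2p')$.

> **Algorithm 1** Multilevel tomography
>
> Let $v_0=z_0$. Each vector $v_\ell$ is held only as a circuit that encodes it.
>
> **for** $\ell=1,\dots,L$:
> 1. Draw a new sketch $S_\ell$ with $r_\ell$ rows, and let $\Phi_\ell=S_\ell F_\ell$.
> 2. Use Lemma 2 to compute a classical $a_\ell\in\mathbb R^{r_\ell}$ with $\|a_\ell-\Phi_\ell v_{\ell-1}\|\le\eta/\Lambda$, with failure probability $p'$. Abort if $\|a_\ell\|>3\Lambda$.
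> 3. Store $a_\ell$ in QRAM, and let $v_\ell=z_\ell+\Phi_\ell^\top a_\ell$.
>
> **return** an estimate of $v_L$ with error $1/16$ and failure probability $p'$, obtained from Lemma 2.

**Proposition 1.** *With probability at least $1-p$, Algorithm 1 returns $\hat z$ with $\|\hat z-z\|\le1/4$. It uses $\tilde{\mathcal O}(T/p^2)$ calls to the encoding of $H$ and other operations.*

*Proof.* We first bound the error. Since $\sigma_{\min}(H)\ge1/T$ and $\tau_0=1/(4T)$, we have $\|v_0-z\|\le\|P_0\|\le1/16$. We show by induction that
$$\|v_\ell-z\|\le\tfrac1{16}+2\ell\eta,\tag{8}$$
where each step of the induction fails with probability at most $4p'$.

Suppose that (8) holds for $\ell-1$, so that $\|v_{\ell-1}\|\le2$. The definitions give
$$v_\ell-z=P_\ell(v_{\ell-1}-z)+F_\ell^\top(S_\ell^\top S_\ell-I)F_\ell v_{\ell-1}+\Phi_\ell^\top(a_\ell-\Phi_\ell v_{\ell-1}).$$
We bound the three terms in turn.

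- The first term has norm at most $\|v_{\ell-1}-z\|$.
- The second vanishes if $r_\ell=d$. Otherwise, since $S_\ell$ is independent of $v_{\ell-1}$, Lemma 3(a) and (6) bound its mean square by $4\tau_\ell T/r_\ell\le\eta^2p'$. Its norm therefore exceeds $\eta$ with probability at most $p'$.
- In both cases $\|F_\ell\|_F^2\le r_\ell$, so Lemma 3(b) gives $\|\Phi_\ell\|\le\Lambda$ except with probability $2p'$. If the estimate in Step 2 also succeeds, the third term has norm at most $\eta$, and $\|a_\ell\|\le3\Lambda$.

This proves (8). The final error is at most $3/16+1/16$, and the total failure probability is at most $(4L+1)p'\le p$.

We now construct the encodings, on the same event. We have $\|h\|\le1$ and $\|(\tau_\ell I\pm H)^{-1}h\|\le\|z\|\le1$. By (7) and Lemma 1, $z_\ell$ has an encoding with normalization $\tilde{\mathcal O}(1)$ and cost $\tilde{\mathcal O}(1/\tau_\ell)$.

Next,
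$$\Phi_\ell^\top=(\tau_\ell I-H)^{-1}(\tau_\ell S_\ell^\top).$$
Either $r_\ell=d$ or $r_\ell\ge\tau_\ell T\ge\tau_\ell d$. In both cases $\tau_\ell S_\ell^\top$ has normalization $\tau_\ell\sqrt{d/r_\ell}\le1$. Lemma 1 therefore encodes $\Phi_\ell$ with normalization $\tilde{\mathcal O}(1)$ and cost $\tilde{\mathcal O}(1/\tau_\ell)$. By (B1) and (B2), the same bounds hold for $v_\ell$ and for $\Phi_\ell v_{\ell-1}$. The circuit for $v_\ell$ involves only $H$, $h$, $S_\ell$ and the classical vector $a_\ell$, so neither costs nor normalizations accumulate over the levels.

By Lemma 2 and Markov's inequality, Step 2 takes $\tilde{\mathcal O}(r_\ell/p)$ samples. Since $\tau_\ell T\ge1/4$, we have $r_\ell=\tilde{\mathcal O}(\tau_\ell T/p)$. Level $\ell$ therefore costs
$$\tilde{\mathcal O}\Big(d+\frac{\tau_\ell T}{p^2}\cdot\frac1{\tau_\ell}\Big)=\tilde{\mathcal O}(T/p^2).$$
The last estimate takes $\tilde{\mathcal O}(d/p)$ samples, each of cost $\tilde{\mathcal O}(1)$ because $\tau_L=1$. All circuit sizes and sample counts are fixed in advance, so the cost bound holds on every run. ∎

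### 4.2 Iterative refinement

We refine the error of the solution rather than the residual. This keeps the accuracy required of Algorithm 1 constant.

**Theorem 1.** *Let $M\in\mathbb R^{d\times d}$ be nonsingular and encoded with normalization $\alpha=\theta\|M\|$. Given $h\in\mathbb R^d$ and $\xi,p\in(0,1)$, a quantum algorithm returns a classical vector $\hat z$ with $\|M\hat z-h\|\le\xi\|h\|$. With probability at least $1-p$, it uses*
$$\tilde{\mathcal O}\big(\alpha\|M^{-1}\|_1\big)=\tilde{\mathcal O}\big(d\,\theta\,\bar\kappa(M)\big)$$
*calls and other operations, and $\tilde{\mathcal O}(1)$ classical products of $M$ or $M^\top$ with a vector. It needs no information about the singular values.*

*Proof.* Pad $M/\alpha$ with an identity block to a matrix $M'$ whose order is a power of two. Put
$$H=\begin{pmatrix}0&-M'^\top\\M'&0\end{pmatrix}.$$
Since $\alpha\|M^{-1}\|_1\ge d$, we have $\|H^{-1}\|_1\le4\alpha\|M^{-1}\|_1$. It suffices to solve $Hz=h'$ to relative residual $\xi$, where $h'$ is $(0,h/\alpha)$ padded with zeros. We may assume that $h\ne0$.

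A *trial with budget $T$* runs as follows. Let $k_*=\lceil\log_4(T/\xi)\rceil$, $z^0=0$ and $E_k=4^{-k}T\|h'\|$. For $k=0,\dots,k_*-1$:

1. Compute $h^k=(h'-Hz^k)/E_k$ classically, and abort if $\|h^k\|>1$.
2. Run Algorithm 1 on $h^k$ with failure probability $1/(2k_*)$.
3. Add $E_k$ times its output to $z^k$ to obtain $z^{k+1}$.

Accept the trial if $\|Hz^{k_*}-h'\|\le\xi\|h'\|$. A trial costs $\tilde{\mathcal O}(T)$ operations and $k_*+1$ classical products with $H$.

Suppose that $T\ge\|H^{-1}\|_1$. Then $\|z-z^0\|\le E_0$. If $\|z-z^k\|\le E_k$, then Proposition 1 applies, and a successful run gives $\|z-z^{k+1}\|\le E_{k+1}$. Because $\|H\|\le1$, the trial is accepted with probability at least $1/2$.

Start with $T$ equal to the order of $H$. Run $\lceil\log_2(1/p)\rceil$ trials, double $T$, and repeat until a trial is accepted. With probability at least $1-p$, this stops no later than the first $T\ge\|H^{-1}\|_1$. The costs form a geometric sum. ∎

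### 4.3 A lower bound for every spectrum

Proposition 1 uses no classical products. Applied to the dilation above, it solves the following problem with $\tilde{\mathcal O}(\sum_j1/\sigma_j)$ calls. We show that this cannot be improved beyond polylogarithmic factors.

**Theorem 2.** *Fix any numbers $0<\sigma_1\le\dots\le\sigma_d\le1$. An algorithm is given $h$ and black-box access to an encoding, with normalization $1$, of a matrix $M$ having these singular values. It is promised that $\|M^{-1}h\|=1$. If, on every such input, it outputs a vector within $1/4$ of $M^{-1}h$ with probability at least $2/3$, then its worst-case number of calls is at least*
$$\frac1{256(1+\ln d)}\sum_j\frac1{\sigma_j}.$$

*Proof.* We use the adversary method [2]. Since $\sum_j1/\sigma_j\le(1+\ln d)\max_kk/\sigma_k$, it suffices to prove the bound $k/(256\sigma_k)$ for each $k$.

Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$, and let $O$ be orthogonal with first column $(1,\dots,1)/\sqrt k$. For $z\in\{\pm1\}^k$, put $Z=\operatorname{diag}(z)$, $M_z=DO^\top Z$ and $h=\sigma_1e_1$. Then $M_z^{-1}h=z/\sqrt k$. The other singular values are placed in a fixed direct summand, which we omit. As the encoding take
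$$U_z=\begin{pmatrix}M_z&(I-D^2)^{1/2}\\I-ZGZ&-M_z^\top\end{pmatrix},\qquad G=O\big(I-(I-D^2)^{1/2}\big)O^\top.$$
This is the usual orthogonal dilation of $M_z$, and $\|G\|\le\sigma_k$.

Let $z'$ be $z$ with bit $i$ flipped, so that $Z-Z'=\pm2e_ie_i^\top$. We have
$$ZGZ-Z'GZ'=ZG(Z-Z')+(Z-Z')GZ'.$$
Hence $U_z-U_{z'}$ is a sum of four terms $\pm2X_ze_ie_i^\top Y_{z'}$. In each term, $X_z$ depends only on $z$, $Y_{z'}$ depends only on $z'$, and $\max\|X_z\|\cdot\max\|Y_{z'}\|\le\sigma_k$. The same holds for inverse and controlled calls.

Let $\psi_z$ be the state of the algorithm, with measurements deferred, and put $\Pi=\mathbb E_z\sum_i|\langle\psi_z,\psi_{z'}\rangle|$ for uniform $z$. Initially $\Pi=k$. One call changes an inner product by $\langle U_z\psi_z,(U_{z'}-U_z)\psi_{z'}\rangle$. By Cauchy–Schwarz, and because $z'$ is uniform for each $i$, each of the four terms changes $\Pi$ by at most
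$$2\Big(\mathbb E_z\sum_i\|e_i^\top X_z^\top U_z\psi_z\|^2\Big)^{1/2}\Big(\mathbb E_z\sum_i\|e_i^\top Y_z\psi_z\|^2\Big)^{1/2}\le2\sigma_k.$$
Thus a call changes $\Pi$ by at most $8\sigma_k$.

A successful output has at most $k/16$ incorrect signs. A uniformly random bit is therefore recovered with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. It follows that the final trace distance $(1-|\langle\psi_z,\psi_{z'}\rangle|^2)^{1/2}$ has average at least $1/4$. Since $\sqrt{1-a^2}\le1-a^2/2$, the final value of $\Pi$ is at most $31k/32$. At least $k/(256\sigma_k)$ calls are needed. ∎

### 4.4 Jacobians of monotone maps

By Lemma 5(a), the inverse of the regularized Newton matrix at a central point is the Jacobian of a monotone map. The next lemma bounds the trace norm of such a Jacobian, which is the norm that Theorem 1 requires.

**Lemma 6.** *Let $u:\mathbb R^N\to\mathbb R^N$ be continuously differentiable and monotone, with Jacobian $J$. Let $q=\bar q+\rho g$ with $g$ standard Gaussian, and let $\mathcal E$ be the event that $\|u(q)\|\le R$ and $\|g\|\le3\sqrt N$. Then*
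$$\mathbb E\big[\mathbf 1_{\mathcal E}\|J(q)\|_1\big]=\mathcal O\Big(\frac{\sqrt N\,R}\rho\ln(2N)\Big).$$

*Proof.* Put $B=\sqrt NR/\rho$, let $\phi$ be the density of $q$, and fix $0<\tau\le N/B$. Monotonicity makes $q\mapsto q+\tau u(q)$ injective and gives $J+J^\top\succeq0$. Hence $(I+\tau J)^\top(I+\tau J)\succeq I+\tau^2J^\top J$, and
$$Z_\tau:=|\det(I+\tau J)|\ge\prod_j\big(1+\tau^2\sigma_j(J)^2\big)^{1/2}.\tag{9}$$
A change of variables gives $\int Z_\tau(q)\,\phi(q+\tau u(q))\,dq\le1$. On $\mathcal E$,
$$\ln\frac{\phi(q)}{\phi(q+\tau u(q))}=\frac{\tau g^\top u}\rho+\frac{\tau^2\|u\|^2}{2\rho^2}\le3\tau B+\frac{\tau^2B^2}{2N}\le4\tau B.$$
Using also $\ln Z\le4\tau B+Ze^{-4\tau B}$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal E}Z_\tau]\le e^{4\tau B},\qquad\mathbb E[\mathbf 1_{\mathcal E}\ln Z_\tau]\le4\tau B+1.\tag{10}$$

We split the singular values of $J$ into three ranges.

- Those below $2B/N$ sum to at most $2B$.
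- Let $\tau=2^i/B$ for an integer $0\le i\le\log_2N$. By (9), at most $3\ln Z_\tau$ singular values are at least $1/\tau$. By (10), those in $[1/\tau,2/\tau)$ contribute at most $(6/\tau)(4\tau B+1)\le30B$ to the expectation. These intervals cover $[2B/N,2B)$.
- A sum of numbers that are all at least $2$ is at most their product. By (9), the singular values that are at least $2B$ therefore sum to at most $BZ_{1/B}$. By (10), they contribute at most $e^4B$.

Adding the contributions proves the lemma. ∎

The iterates lie only near the central path. The following lemma transfers the estimate to them.

**Lemma 7.** *Let $\Sigma$ be skew-symmetric, and let $W,W'\succ0$ satisfy $\frac9{16}W\preceq W'\preceq\frac{16}9W$. Put $J=(W+\Sigma)^{-1}$ and $J'=(W'+\Sigma)^{-1}$. Then $\|J'\|_1\le3\|J\|_1$.*

*Proof.* With $X=W'^{-1/2}W^{1/2}$,
$$J'-J=J'(W-W')J=(J'W'^{1/2})(X-X^{-\top})(W^{1/2}J).$$
The singular values of $X$ lie in $[3/4,4/3]$, so $\|X-X^{-\top}\|\le7/12<1$. Skew-symmetry gives
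$$\|W^{1/2}J\|_F^2=\operatorname{tr}\big(J^\top(W+\Sigma)J\big)=\operatorname{tr}J\le\|J\|_1,$$
and likewise $\|J'W'^{1/2}\|_F^2\le\|J'\|_1$. Hence
$$\|J'\|_1\le\|J\|_1+\sqrt{\|J\|_1\|J'\|_1}\le\tfrac32\|J\|_1+\tfrac12\|J'\|_1.\qquad∎$$

## 5 Analysis of the Quantum Interior Point Methods for SOCOPs

### 5.1 The feasible method

> **Algorithm 2** Feasible short-step QIPM
>
> **Input:** $Q_2$ and a strictly feasible $(x,y,s)\in\mathcal N_2(1/10)$. Set $\mu_0=x^\top s/n$ and $t=2/\mu_0$.
>
> **while** $t<4/\epsilon$:
> 1. Set $t\leftarrow(1+\beta)t$.
> 2. Form the matrix of (4) and store it in QRAM.
> 3. Solve (4) by Theorem 1 with $\xi=1/20$.
> 4. Set $x\leftarrow x+Q_2\Delta z$, $y\leftarrow y+\Delta y$ and $s\leftarrow s-A^\top\Delta y$.

**Theorem 3.** *Let $A$ have full row rank, and let $0<\epsilon<\mu_0$. Given its input, Algorithm 2 returns a strictly feasible triple with $x^\top s/n\le\epsilon$ after $\mathcal O(\sqrt n\log(2\mu_0/\epsilon))$ iterations. Let $\theta$ and $\bar\kappa$ bound $\|M\|_F/\|M\|$ and $\bar\kappa(M)$ over the matrices $M$ formed in Step 2. With probability at least $1-p$, the running time is*
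$$\tilde{\mathcal O}\big(\sqrt n\,(K\theta\bar\kappa+K^2)\big),$$
*where the hidden factors are polylogarithmic in $K$, $\bar\kappa$, $\mu_0/\epsilon$ and $1/p$.*

*Proof.* Initially $\delta(x,s,t)\le1/10$. By Lemma 4(a), the right-hand side of (4) has norm at most $1/5$ after Step 1. The residual in Step 3 then has norm at most $1/100$, and this norm equals $\|\zeta\|_x^*$. Since $\Delta x^\top\Delta s=0$, Lemma 4(b) restores $\delta\le1/10$.

Step 4 preserves the linear constraints exactly. By (3), every iterate is strictly feasible and satisfies $x^\top s/n\le4/t$. The iteration bound follows from the choice of $\beta$.

By the block structure of $\mathcal H$, Steps 2 and 4 take time $\tilde{\mathcal O}(K^2)$, as do the classical products in Step 3. By (B2), $M$ is encoded with normalization $\|M\|_F$. Theorem 1 bounds the rest of Step 3 by $\tilde{\mathcal O}(K\theta\bar\kappa)$. Divide the failure probability evenly among the iterations. ∎

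### 5.2 The regularized method and its convergence

From here on, $A$ is an arbitrary matrix, encoded at cost $\tilde{\mathcal O}(1)$ with normalization $\alpha$, for example by (B2). We use the notation of Section 3.4. The notation $\tilde{\mathcal O}$ now also hides logarithms of $\alpha$, $R^{\pm1}$, $\rho^{\pm1}$ and the norms of the data vectors.

> **Algorithm 3** Regularized short-step QIPM
>
> **Input:** $R$ and $\epsilon$. Set $u=(\sqrt{2/\lambda}\,e,\ 0)$. Let $t$ be the largest integer power of $1+\beta$ that does not exceed $\sqrt\lambda/(10(\alpha R+\|q\|))$.
>
> **while** $t<3\nu\max\{1,1/R\}/\epsilon$:
> 1. Set $t\leftarrow(1+\beta)t$.
> 2. Solve (5) by Theorem 1 with $\xi=1/(20\sqrt{\kappa(\mathcal H(u))})$.
> 3. Set $u\leftarrow u+\Delta u$.
>
> Compute $z=(z_x,z_y)=\mathcal H(u)^{-1}\Psi_t(u)$.
>
> **return** $(x,y)=u$ and $s=(\nabla^2f(x)z_x-\nabla f(x))/t$.

**Proposition 2.** *Under (R), Algorithm 3 stops after $\tilde{\mathcal O}(\sqrt n)$ iterations. Its output satisfies*
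$$x,s\in\operatorname{int}\mathcal K,\qquad\max\{x^\top s,\ \|Ax-b\|,\ \|A^\top y+s-c\|\}\le\epsilon.\tag{11}$$

*Proof.* The initial point has $\nabla\varphi(u)=0$ and $\|u\|=R$. Hence $\|\Psi_t(u)\|_u^*\le t(\alpha R+\|q\|)/\sqrt\lambda\le1/10$. Whenever this bound holds, Lemmas 5(c) and 4(a) give $\|\Psi_t(u)\|_u^*\le1/5$ after Step 1.

Write (5) as $M\Delta u=h$, and put $\Gamma=\mathcal H^{1/2}+\alpha t\,\mathcal H^{-1/2}$. Then
$$\|\Gamma h\|=\|\Psi_t(u)\|_u^*\le\tfrac15,\qquad\|\zeta\|_u^*=\|\Gamma(M\Delta u-h)\|.$$
Since $\kappa(\Gamma)\le\sqrt{\kappa(\mathcal H)}$, the choice of $\xi$ gives $\|\zeta\|_u^*\le1/100$. Lemma 4(b) then restores the bound $1/10$.

At termination $\|z\|_u\le1/10$, so $\|z_x\|_x\le1/10$ and $\sqrt\lambda\|z\|\le1/10$. By (3), $s\in\operatorname{int}\mathcal K$ and $x^\top s\le2\nu/t$. The equation $\mathcal Hz=\Psi_t(u)$ can be rewritten as
$$t\,(c-A^\top y-s,\ Ax-b)=\lambda(z-u).$$
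By Lemma 5(c), the right-hand side has norm at most $3\sqrt{\lambda\nu}=3\nu/R$. The stopping rule now gives (11). The iteration bound follows from the choice of $\beta$. ∎

### 5.3 The quantum Newton linear system

**Proposition 3.** *Assume (R), and let $J_t$ be the Jacobian of $u_t$ at $q$. With probability at least $1-p$, the iteration of Algorithm 3 that solves (5) at parameter $t$ takes time*
$$\tilde{\mathcal O}\big(\operatorname{nnz}(A)+N+\alpha\|J_t\|_1\big).$$

*Proof.* By Section 3.2, each cone block of $C$ is a linear combination of the identity and two known rank-one projections, with coefficients in $[-1,1]$. The block belonging to $y$ is a scalar matrix. We store the coefficients and the unit vectors in time $\tilde{\mathcal O}(N)$. State preparation and rotations controlled on the cone index then encode $C$ with normalization $\mathcal O(1)$ and cost $\tilde{\mathcal O}(1)$, as for the arrowhead matrices in [4, Lemma 2]. By (B1), the same holds for the matrix $M$ of (5). A classical product with $M$ or $M^\top$ costs $\mathcal O(\operatorname{nnz}(A)+N)$.

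Let $J=(\mathcal H(u)/t+\Sigma)^{-1}$. Then
$$M^{-1}=(\mathcal H+t\Sigma)^{-1}(\mathcal H+\alpha tI)=I+J(\alpha I-\Sigma).$$
By Lemma 5(c) and (S1), Lemma 7 applies to $W=\mathcal H(u_t)/t$ and $W'=\mathcal H(u)/t$. Therefore
$$\|M^{-1}\|_1\le N+2\alpha\|J\|_1\le N+6\alpha\|J_t\|_1.$$

It remains to bound $\log(1/\xi)$. Let $x_t$ be the first component of $u_t$. We have
$$\lambda I\preceq\mathcal H(u)\preceq\tfrac{16}9\big(\lambda+\|\nabla f(x_t)\|^2\big)I.$$
The equation $\Psi_t(u_t)=0$ and Lemma 5(b) give $\|\nabla f(x_t)\|\le t\|c\|+2R(t\alpha+\lambda)$. Hence $\log(1/\xi)=\tilde{\mathcal O}(1)$, and Theorem 1 completes the proof. ∎

### 5.4 Overall running time under perturbation

**Theorem 4.** *Fix $A$, $\bar b$, $\bar c$, numbers $R,\rho>0$ and $\epsilon,p\in(0,1)$. Obtain $b$ and $c$ by adding independent $N(0,\rho^2)$ variables to the entries of $\bar b$ and $\bar c$. With probability at least $1-p-e^{-2N}$ over the perturbation and the algorithm, the following holds. If the perturbed problem satisfies (R), then Algorithm 3 returns a triple satisfying (11) for that problem in time*
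$$\tilde{\mathcal O}\Big(\sqrt n\Big(\operatorname{nnz}(A)+K+\frac{\alpha\sqrt K\,R}{p\,\rho}\Big)\Big).$$

*Proof.* Write $q=\bar q+\rho g$. By Gaussian concentration, $\|g\|\le3\sqrt N$ except with probability $e^{-2N}$. On this event, all values of $t$ used by the algorithm lie in a fixed set $\mathcal T$ of $\tilde{\mathcal O}(\sqrt n)$ powers of $1+\beta$, which does not depend on $g$.

Let $\mathcal E$ be the event that $\|g\|\le3\sqrt N$ and (R) holds. On $\mathcal E$, Lemma 5(b) gives $\|u_t(q)\|\le2R$ for every $t$. By Lemmas 5(a) and 6,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\in\mathcal T}\|J_t\|_1\Big]=\tilde{\mathcal O}\big(\sqrt n\,\sqrt N\,R/\rho\big).$$
By Markov's inequality, the quantity in brackets exceeds $2/p$ times this bound with probability at most $p/2$.

Now apply Proposition 2, and sum Proposition 3 over the iterations, dividing the remaining failure probability $p/2$ among them. The bound in Proposition 3 depends only on $q$ and $t$, so it is unaffected by the randomness of earlier iterations. Finally, $N\le2K$. ∎

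**Corollary 1.** *In Theorem 4, let $A$ have bounded entries and $\mathcal O(1)$ nonzeros in each row and column. Let $R=\mathcal O(\sqrt K)$ and $\rho\le1$, and let $p$ be constant. Then the running time, including the storage of the input in QRAM, is $\tilde{\mathcal O}(\sqrt n\,K/\rho)$.*

*Proof.* We have $\operatorname{nnz}(A)=\mathcal O(K)$, and (B2) gives $\alpha=\mathcal O(1)$. ∎

The bound on $R$ does not require the problem to be well conditioned. For example, let $B$ be any matrix with bounded entries and $\mathcal O(1)$ nonzeros in each row and column. Consider box-constrained $\ell_1$ regression with a linear term:
$$\min\ c_1^\top z+c_2^\top z'+c_3^\top v+c_4^\top v'\quad\text{s.t.}\quad z+z'=b_1,\quad Bz+v-v'=b_2,\quad z,z',v,v'\ge0.$$
Let the nominal data be bounded, with $\bar b_1$, $\bar c_3$ and $\bar c_4$ equal to all-ones vectors, and let $\rho\le1/(10\sqrt{\ln N})$.

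With high probability, no entry is perturbed by more than $1/2$, and then the problem has an optimal solution. The entries of $z$ and $z'$ are bounded by $b_1$, and those of $v$ and $v'$ by $|Bz-b_2|$. The dual variables satisfy $-c_4\le y_2\le c_3$ and $y_1=\min\{c_2,c_1-B^\top y_2\}$. Thus (R) holds with $R=\mathcal O(\sqrt K)$. Corollary 1 solves the perturbed problem to high accuracy in time $\tilde{\mathcal O}(K^{3/2}/\rho)$, however ill-conditioned $B$ and its submatrices are.

## 6 Conclusion

With black-box access to a matrix, the cost of reading out the solution of a linear system is governed by the trace norm of the inverse, up to polylogarithmic factors and for every spectrum. This replaces $\kappa$ by $\bar\kappa$ in the running time of the feasible QIPM for SOCOPs. Random perturbations of $b$ and $c$ control the same norm. For sparse problems with a solution of norm $\mathcal O(\sqrt K)$ and inverse polylogarithmic noise, a Newton step then takes nearly linear amortized time.

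Theorem 2 concerns black-box access only. It leaves open whether explicit access to $A$ allows a comparable worst-case bound with polylogarithmic dependence on $\kappa$. We also do not know whether the factor $\sqrt n$ in Corollary 1 can be removed.
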